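\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Al}{\mathcal{A}}
\newcommand{\dbar}{\bar d}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{assu}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\title{Error Bounds for the Long-Run Statistics of Sliding-Window Generation from Hidden Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much context a next-token predictor needs in order to generate, for an unlimited time, sequences with the statistics of its training data. We consider a stationary hidden Markov source with $S$ states and mixing time $\tau$, and run the optimal predictor with a sliding window of $k$ tokens on its own output. We prove that the generated process is within $O(\tau\log S\,\log^2k/k)$ of the source in Ornstein's $\dbar$ distance, which controls the one-point and two-point statistics at all lags. No positivity or filter stability condition is required, and the bound does not depend on the alphabet. It is linear in the known bound $\log S/k$ on the excess log-loss, although a single prediction can be wrong by order $k^{-1/2}$ in total variation. For $S\ge k^{15}$, we prove a lower bound that matches up to a factor $\log^3k$, by constructing a source on which the sliding window creates correlations that are absent from the data. We also examine two variants: evicting the context in blocks, which removes the factor $\log S$, and generating with an imperfectly learned predictor.
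\end{abstract}

\section{Introduction}

An autoregressive model with a finite context eventually has to forget. A common way to continue generating is to slide the window, discarding the oldest token each time a new one is drawn. The model is trained to predict one token of real data, but it is then run on its own output for much longer than its context. Even when training is perfect, the result is a Markov chain of order $k$ that is only guaranteed to agree with the data on $k+1$ consecutive tokens. This chain goes back to Shannon \cite{shannon}, and is known in probability as the canonical Markov approximation. In this paper, we study how far it is from the source on all longer scales.

For prediction, the effect of a finite context is well understood. Building on entropy identities for hidden Markov models \cite{birch}, one can obtain exponential rates under structural conditions on the model \cite{travers}. The work closest to ours is that of Sharan, Kakade, Liang and Valiant \cite{sklv}, who removed all such conditions. They showed that for any model with $S$ hidden states, the last $k$ tokens suffice for an excess log-loss of $\log S/k$, and hence for an average total variation error of order $\sqrt{\log S/k}$. These guarantees concern one prediction from a context drawn from the data. They do not say what happens when errors are fed back, an issue familiar from imitation learning \cite{rossbagnell} and from the long-run behavior of language models \cite{braverman}.

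For generation, the classical measure of accuracy is Ornstein's distance $\dbar$, the smallest fraction of tokens that must be edited to turn one process into the other. A function of a mixing finite Markov chain is the $\dbar$-limit of its canonical approximations \cite{ornstein,shields}. Rates have been obtained from the continuity modulus of the next-token law \cite{bfg,fg,csiszar}, and from coalescence times of coupling-from-the-past algorithms \cite{glt}. These quantities describe how quickly the remote past becomes irrelevant \emph{given the recent past}. That can take arbitrarily long even for a two-state model whose hidden chain mixes in one step. To our knowledge, the rate in terms of the number of states and the mixing time alone has remained open. The standard tools suggest a square root: perturbation bounds for Markov chains \cite{rudolf} are proportional to the one-step error, and transport inequalities \cite{marton} take the square root of a relative entropy.

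Our goal is to determine this rate, and we find that the square root is not necessary. Let $P$ be a source with $S$ hidden states and mixing time $\tau$, and let $Q$ be its sliding-window generator. We will show that
\begin{equation}\label{eq:main}
c\,\min\Big\{1,\frac{\tau\log S}{k\log k}\Big\}\;\le\;\sup_P\,\dbar(P,Q)\;\le\;120\,\frac{\tau\log S\,\log^2(ek)}{k}.
\end{equation}
The upper bound holds for all $S,k\ge2$ and $\tau\ge1$. The lower bound holds for $\tau\ge7$, $k$ above an absolute constant, and $S\ge k^{15}$. In this range, the context length needed for accuracy $\epsilon$ is therefore $\tau\log S/\epsilon$, up to factors logarithmic in that quantity.

The tools that we take from information theory and ergodic theory are collected in Section~\ref{sec:review}. The two bounds in \eqref{eq:main} are presented in Section~\ref{sec:main}. The upper bound rests on the observation that the two ends of a window interact only through a hidden state in its middle, so that their dependence is a product of two small quantities. We add up these products over dyadic scales, as in Young integration and the sewing lemma \cite{young,gubinelli,feyel}. In Section~\ref{sec:block}, we show that the factor $\log S$ disappears if the context is evicted in blocks. In Section~\ref{sec:learned}, we allow for learning error. Section~\ref{sec:summary} summarizes the results and lists the remaining questions, and the two longer proofs are given in the appendices.

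\section{Existing theory on approximations of stationary sources}\label{sec:review}

This section states our assumptions and their standard consequences, first for hidden Markov sources (Section~\ref{sec:hmm}) and then for the $\dbar$ distance under mixing (Section~\ref{sec:dbar}). We include the short proofs because we need the statements in a particular form.

Throughout, $P$ is the law of a stationary process $(X_t)_{t\in\mathbb Z}$ on a finite alphabet $\Al$, and $X_{(a,b]}=(X_{a+1},\dots,X_b)$. A finite word $\omega$ is \emph{admissible} if it has positive probability under $P$. We write $P_N$ for the law of $N$ consecutive tokens and $P_N(\cdot|\omega)$ for the law of the $N$ tokens that follow $\omega$, dropping $N$ when it is clear. For a signed measure, $\|\nu\|$ is the total mass of $|\nu|$, so total variation distance is $\frac12\|\cdot\|$. Logarithms are natural. We will use the inequalities
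\begin{equation}\label{eq:pinsker}
\|\mu-\nu\|^2\le2\KL(\mu\|\nu),\qquad h^2(\mu,\nu):=\sum_x\big(\sqrt{\mu(x)}-\sqrt{\nu(x)}\big)^2\le\KL(\mu\|\nu).
\end{equation}

\subsection{Hidden Markov sources}\label{sec:hmm}

\begin{assu}\label{assu:hmm}
There is a process $(H_t)$ with at most $S$ values, $S\ge2$, such that $(H_t,X_t)$ is stationary and, given $H_0$, the families $(H_t,X_t)_{t\le0}$ and $(H_t,X_t)_{t>0}$ are independent.
\end{assu}

This covers hidden Markov models that emit either from states or from transitions. We set $\Lambda:=\log S$. The next lemma is the short-memory bound of \cite{sklv}, with the monotonicity argument of \cite{birch}, stated in both directions of time. Here $I$ denotes mutual information.

\begin{lem}\label{lem:info}
Let Assumption~\ref{assu:hmm} hold, and let $j\ge0$, $r\ge1$. If $\xi$ is a function of $(H_t,X_t)_{t\le0}$, and $\xi'$ is a function of $H_0$ and $(H_t,X_t)_{t>0}$, then
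\[
I\big(\xi;X_{(j,j+r]}\,\big|\,X_{(0,j]}\big)\le\frac{r\Lambda}{j+1},\qquad
I\big(\xi';X_{(-j-r,-j]}\,\big|\,X_{(-j,0]}\big)\le\frac{r\Lambda}{j+1}.
\]
\end{lem}

\begin{proof}
Let $a_j=I(H_0;X_{j+1}|X_{(0,j]})$. By conditional independence given $H_0$, replacing $\xi$ by $H_0$ can only increase the first quantity, which is therefore at most $a_j+\dots+a_{j+r-1}$. By stationarity and the same data processing inequality,
\[
a_{j+1}=I(H_{-1};X_{j+1}|X_{(-1,j]})\le I(H_{-1},X_0;X_{j+1}|X_{(0,j]})\le a_j .
\]
Since $a_0+\dots+a_j=I(H_0;X_{(0,j+1]})\le\Lambda$, we get $a_j\le\Lambda/(j+1)$. The second bound follows in the same way from $a_j'=I(H_0;X_{-j}|X_{(-j,0]})$.
\end{proof}

\subsection{The $\dbar$ distance and mixing}\label{sec:dbar}

For laws $\mu,\nu$ on $\Al^N$, let $W(\mu,\nu)$ be the smallest expected Hamming distance over all couplings. By Kantorovich duality, $W(\mu,\nu)=\max_F(\mu(F)-\nu(F))$, where $F$ ranges over functions that are $1$-Lipschitz for the Hamming distance.

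\begin{defi}
For two processes $P$ and $R$, let $\dbar(P,R)=\limsup_{N\to\infty}W(P_N,R_N)/N$, where $R_N$ is the law of $X_{(0,N]}$ under $R$.
\end{defi}

If both processes are stationary, there is a stationary coupling $(X,X')$ with $\Pr(X_0\ne X_0')=\dbar(P,R)$ \cite[Section I.9]{shields}. In that case $W(P_N,R_N)\le N\dbar(P,R)$ for every $N$. Moreover, for any times $t_1,\dots,t_p$ and any $f:\Al^p\to[0,1]$,
\begin{equation}\label{eq:ppoint}
\big|\E_Pf(X_{t_1},\dots,X_{t_p})-\E_Rf(X_{t_1},\dots,X_{t_p})\big|\le p\,\dbar(P,R).
\end{equation}
Our second assumption involves only the observed process.

\begin{assu}\label{assu:mix}
There is a $\tau\ge1$ such that, for every admissible word $\omega$ and every integer $g\ge0$,
\[
\tfrac12\big\|P\big(X_{(g,\infty)}\in\cdot\,\big|\,X_{(-|\omega|,0]}=\omega\big)-P\big(X_{(g,\infty)}\in\cdot\big)\big\|\le e^{1-g/\tau}.
\]
\end{assu}

If the hidden chain has total variation mixing time $t_{\rm mix}\ge1$, the left-hand side is at most $2^{-\lfloor g/t_{\rm mix}\rfloor}$, and one can take $\tau=2t_{\rm mix}$. Note that the tokens $X_{(0,g]}$ are not conditioned on, so the assumption does not ask the filter to forget.

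\begin{lem}\label{lem:mix}
Let Assumption~\ref{assu:mix} hold, and let $\omega,\omega'$ be admissible.
\begin{enumerate}[i.]
\item $W(P_N(\cdot|\omega),P_N)\le6\tau$.
\item For every integer $g\ge0$, $\;W(P_N(\cdot|\omega),P_N(\cdot|\omega'))\le g\|P_N(\cdot|\omega)-P_N(\cdot|\omega')\|+4Ne^{1-g/\tau}$.
\item If $F$ is $1$-Lipschitz on $\Al^r\times\Al^N$, then the function $y\mapsto\sum_zP(z|\omega y)F(y,z)$, defined when $\omega y$ is admissible, is within $6\tau$ of a $1$-Lipschitz function on $\Al^r$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $F$ be $1$-Lipschitz on $\Al^N$. Replace the coordinates of $x$ by a fixed letter, one at a time from the left. This writes $F(x)$ as a constant plus $N$ terms, where the $i$-th term is bounded by $1$ and depends only on $x_i,\dots,x_N$. Hence, if $\nu$ is a difference of two probability measures,
\[
|\nu(F)|\le\sum_{i=1}^N\|\nu_{[i,N]}\|,
\]
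where $\nu_{[i,N]}$ is the marginal on coordinates $i,\dots,N$. In (i), the sum is at most $2\sum_{g\ge0}\min\{1,e^{1-g/\tau}\}\le2(1+2\tau)\le6\tau$. In (ii), we bound the first $g$ terms by $\|\nu\|$ and the others by $4e^{1-g/\tau}$. For (iii), compare with $y\mapsto\sum_zP_N(z)F(y,z)$ and apply (i).
\end{proof}

We pass from one block to the whole process by Ornstein's block coupling for very weak Bernoulli processes \cite{shields}.

\begin{lem}\label{lem:vwb}
Let Assumption~\ref{assu:mix} hold. Let $R$ be a process, possibly started from a random prompt, and let $L\ge1$. Suppose that for every $i\ge0$, the conditional law of $X_{(iL,(i+1)L]}$ given all earlier tokens has expected $W$-distance at most $a$ from $P_L$. Then $\dbar(P,R)\le(a+6\tau)/L$.
\end{lem}

\begin{proof}
Given everything drawn so far, couple the next block of $R$ optimally with a block of law $P_L$. The latter blocks are then independent, so $W(R_{nL},P_L^{\otimes n})\le na$. By Lemma~\ref{lem:mix}(i), the same construction gives $W(P_{nL},P_L^{\otimes n})\le6n\tau$. The triangle inequality completes the proof.
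\end{proof}

\section{Error bounds for sliding-window generation}\label{sec:main}

We now turn to the generator. We define it and state the two estimates on which the analysis depends (Section~\ref{sec:gen}), deduce the upper bound (Section~\ref{sec:upper}), and show that a two-point statistic nearly attains it (Section~\ref{sec:lower}).

\subsection{The sliding-window generator}\label{sec:gen}

Among predictors that see $k$ tokens, the population log-loss is minimized by $\omega\mapsto P_1(\cdot|\omega)$. Draw a prompt $X_{(-k,0]}\sim P_k$, and then draw
\begin{equation}\label{eq:Q}
X_{t+1}\sim P_1\big(\cdot\,\big|\,X_{(t-k,t]}\big),\qquad t=0,1,\dots.
\end{equation}
We denote the resulting law by $Q$. By induction, \emph{any $k+1$ consecutive tokens have the same law under $Q$ as under $P$}. In particular, all contexts are admissible and $Q$ is stationary.

The following example shows that a bound proportional to the one-step total variation error cannot be better than $k^{-1/2}$.

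\begin{example}\label{ex:weak}
Let $H_t$ be independent uniform signs, let $\xi_t$ be independent signs of mean $\gamma=1/(2\sqrt k)$, and let $X_t=(H_{t-1}H_t,\;H_{t-1}\xi_t)$. The assumptions hold with $S=2$ and $\tau=1$. The information about $H_0$ in $X_{(-k,0]}$ consists of the $k$ noisy copies $H_0\xi_t$. The infinite past therefore determines $H_0$, while Pinsker's inequality shows that $\mu=\E[H_0|X_{(-k,0]}]$ satisfies $\E|\mu|\le1/\sqrt3$. The second coordinate of $X_1$ has conditional mean $\gamma H_0$ given the infinite past and $\gamma\mu$ given the window. The two predictions thus differ by order $k^{-1/2}$ on average.
\end{example}

The error in this example is the combined effect of all discarded tokens. The effect of the few tokens that have just left the window is much smaller.

\begin{lem}\label{lem:product}
Let Assumption~\ref{assu:hmm} hold, and let $Z,M,Y$ be consecutive blocks of the source, of lengths $r,m,r$. Then
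\[
\E\big\|P_r(\cdot|ZM)-P_r(\cdot|M)\big\|\le\frac{4r\Lambda}{m+1}.
\]
\end{lem}

\begin{proof}
Place the origin so that $M=M_1M_2$, with $M_1=X_{(-\lfloor m/2\rfloor,0]}$ and $M_2=X_{(0,\lceil m/2\rceil]}$. Given $(H_0,M)$, the blocks $Z$ and $Y$ are independent. Let
\[
\delta_Z=\Pr(Z\in\cdot\,|H_0,M)-\Pr(Z\in\cdot\,|M),
\]
and define $\delta_Y$ likewise. Both have conditional mean zero given $M$, so
\[
\Pr\big((Z,Y)\in\cdot\,|M\big)-\Pr(Z\in\cdot\,|M)\otimes\Pr(Y\in\cdot\,|M)=\E[\delta_Z\otimes\delta_Y\,|\,M].
\]
The expected norm of the left-hand side is the quantity to be bounded. By the Cauchy--Schwarz inequality and \eqref{eq:pinsker}, it is at most
\[
\E\big[\|\delta_Z\|\,\|\delta_Y\|\big]\le2\sqrt{I(H_0;Z|M)\,I(H_0;Y|M)}.
\]
Lemma~\ref{lem:info} gives $I(H_0;Y|M)\le I(H_0,M_1;Y|M_2)\le2r\Lambda/(m+1)$. Its reversed form gives the same bound for $I(H_0;Z|M)\le I(H_0,M_2;Z|M_1)$.
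\end{proof}

Pinsker's inequality alone would give only the square root of this bound. The next lemma shows that the improvement survives when the window slides over a constant fraction of its length.

\begin{lem}\label{lem:block}
Let Assumptions~\ref{assu:hmm}--\ref{assu:mix} hold, and let $L\le k/2$ be a power of two. Then
\[
\E_Q\,W\Big(Q\big(X_{(0,L]}\in\cdot\,\big|\,X_{(-k,0]}\big),\,P_L\Big)\le9\tau+87\,\frac{\tau\Lambda\log^2(ek)}{k}\,L .
\]
\end{lem}

The proof is in Appendix~\ref{app:block}. It never requires $Q$ to mix. Each error term is bounded using quantities that involve at most $k+1$ consecutive tokens, and these can be averaged under $P$.

\subsection{Long-run statistics}\label{sec:upper}

We can now state the first of our two main results.

\begin{prop}\label{prop:upper}
Let Assumptions~\ref{assu:hmm}--\ref{assu:mix} hold. For every $k\ge2$, the generator \eqref{eq:Q} satisfies
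\[
\dbar(P,Q)\le120\,\frac{\tau\log S\,\log^2(ek)}{k}.
\]
The error of any $p$-point statistic as in \eqref{eq:ppoint} is at most $p$ times this bound, uniformly in the lags.
\end{prop}

\begin{proof}
Let $L$ be the largest power of two with $L\le k/2$, so that $L>k/4$. Since $Q$ is a stationary Markov chain of order $k$, Lemma~\ref{lem:block} verifies the hypothesis of Lemma~\ref{lem:vwb} for every block. Therefore
\[
\dbar(P,Q)\le\frac{60\tau}{k}+87\,\frac{\tau\Lambda\log^2(ek)}{k}.
\]
For $S,k\ge2$ we have $60\le31\Lambda\log^2(ek)$, which gives the bound. The last statement is \eqref{eq:ppoint}.
\end{proof}

In Example~\ref{ex:weak}, a typical prediction is wrong by order $k^{-1/2}$. Nevertheless, the output can be turned into an exact sample of the source by editing a fraction $O(\log^2k/k)$ of its tokens.

\begin{remark}
The number of states is used only in Lemma~\ref{lem:info}, to bound $I(H_0;X_{(0,\infty)})$ and $I(H_0;X_{(-\infty,0]})$. Proposition~\ref{prop:upper} therefore also holds for a continuous hidden state, with $\log S$ replaced by any $\Lambda\ge\log2$ that bounds these two quantities.
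\end{remark}

\subsection{Two-point statistics and the lower bound}\label{sec:lower}

Our second main result shows that the product $\tau\log S$ is necessary.

\begin{prop}\label{prop:lower}
There are absolute constants $c>0$ and $K_0$ with the following property. For all $k\ge K_0$, $\tau\ge7$ and $S\ge k^{15}$, there are a source satisfying Assumptions~\ref{assu:hmm}--\ref{assu:mix}, a lag $n\le2k$, and a set $\mathcal D\subset\Al^2$ such that
\[
2\,\dbar(P,Q)\ge Q\big((X_0,X_n)\in\mathcal D\big)-P\big((X_0,X_n)\in\mathcal D\big)\ge2c\,\min\Big\{1,\frac{\tau\log S}{k\log k}\Big\}.
\]
\end{prop}

The proof is in Appendix~\ref{app:lower}. The source displays a label that changes after a time of order $\tau$. Occasionally, a checksum over a long interval is made equal either to a label on its left or to a label on its right, but never tied to both. Distant labels are therefore essentially independent. Suppose now that the generator has copied the left label into the checksum. Once that label leaves the window, the generator cannot see that the checksum has already been used, and with constant probability it copies the checksum into the right label as well.

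Even with two states and $\tau=1$, the exponent of $k$ cannot be improved.

\begin{example}
Let $H_t$ be independent uniform signs. Independently at each time, $X_t$ reveals the pair $(H_{t-1},H_t)$ with probability $1/k$, and otherwise shows only $H_{t-1}H_t$. Under $Q$, reveals still occur independently with probability $1/k$. If the window contains no reveal, a new reveal contradicts the previous one and the intervening products with probability $1/2$. Contradictory stretches thus occur at rate $(1-1/k)^k/(2k)\ge1/(8k)$. Each requires an edit, and each position lies in at most two stretches, so $\dbar(P,Q)\ge1/(16k)$.
\end{example}

\section{Generating with block eviction}\label{sec:block}

Section~\ref{sec:main} dealt with a window that moves at every step. Here we use the same conditional laws but move the window rarely. Let $r=\lceil k/2\rceil$. Starting from a prompt drawn from the source, keep the last $k-r$ tokens, generate $r$ new tokens without discarding any, and repeat. Call the resulting process $Q^{\rm b}$. It never uses a context longer than $k$.

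\begin{prop}\label{prop:blockevict}
Under Assumption~\ref{assu:mix}, $\dbar(P,Q^{\rm b})\le24\tau/k$. Moreover, any $\lfloor k/2\rfloor+1$ consecutive tokens have the same law under $Q^{\rm b}$ as under $P$.
\end{prop}

\begin{proof}
Given the past, a new block has law $P_r(\cdot|\omega)$, where $\omega$ is the retained word. Lemma~\ref{lem:mix}(i) and Lemma~\ref{lem:vwb} give $\dbar(P,Q^{\rm b})\le12\tau/r$. By induction, the retained word together with the new block has law $P_k$. Every stretch of $k-r+1$ tokens lies inside the prompt or one such window.
\end{proof}

This is a direct application of the classical coupling, and its interest lies in the comparison with Proposition~\ref{prop:lower}. Since every context has length at least $\lfloor k/2\rfloor$, Lemma~\ref{lem:info} bounds the excess log-loss of block eviction by $2\Lambda/k$. Thus the prediction guarantee changes by only a factor of two. For generation, however, the sliding window can be worse by a factor of order $\min\{k/\tau,\log S/\log k\}$, although it uses more context at every step.

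\section{Generating with a learned predictor}\label{sec:learned}

So far the predictor has been exact on its window. Let $q(\cdot|\omega)$ now be an arbitrary predictor defined on all of $\Al^k$, with generalization error
\[
\epsilon:=\E_{\omega\sim P_k}\KL\big(P_1(\cdot|\omega)\,\big\|\,q(\cdot|\omega)\big)\in(0,1].
\]
Let $\hat Q_N$ be the law of $N$ tokens generated by $q$ with a sliding window, from a prompt with law $P_k$. We combine Proposition~\ref{prop:upper} with a variance-sensitive change of measure of the kind used for behavior cloning in \cite{foster}.

\begin{prop}\label{prop:learned}
Under Assumption~\ref{assu:mix}, for every $N\ge1$,
\begin{equation}\label{eq:learned}
\frac1NW(P_N,\hat Q_N)\le2\,\dbar(P,Q)+20\sqrt{\tau\epsilon}+3N\epsilon .
\end{equation}
If generation is restarted from an independent prompt every $\lceil\sqrt{\tau/\epsilon}\,\rceil$ tokens, the concatenated output is within $2\,\dbar(P,Q)+32\sqrt{\tau\epsilon}$ of $P$ in $\dbar$.
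\end{prop}

\begin{proof}
Every context has law $P_k$ under $Q$. The chain rule and \eqref{eq:pinsker} therefore give $h^2(Q_N,\hat Q_N)\le N\epsilon$. Let $K$ be the transition kernel of an optimal coupling from $Q_N$ to $P_N$, extended arbitrarily outside the support of $Q_N$, and let $\mu=\hat Q_NK$. Since $\hat Q_N\le2Q_N+2(\hat Q_N^{1/2}-Q_N^{1/2})^2$ pointwise,
\[
W(\hat Q_N,\mu)\le2W(Q_N,P_N)+2N^2\epsilon\le2N\dbar(P,Q)+2N^2\epsilon .
\]
By data processing, $h^2(\mu,P_N)\le N\epsilon$. Let $F$ be $1$-Lipschitz with $P_N(F)=0$, so that $|F|\le N$. Writing $\mu-P_N=2\sqrt{P_N}(\sqrt\mu-\sqrt{P_N})+(\sqrt\mu-\sqrt{P_N})^2$, we obtain
\[
\mu(F)\le2\sqrt{N\epsilon\Var_PF}+N^2\epsilon .
\]
It remains to check that $\Var_PF\le100\tau N$, which is clear if $N<\tau$. Otherwise, reveal the tokens in at most $2N/\tau$ groups of at most $\lceil\tau\rceil$ tokens. By Lemma~\ref{lem:mix}(iii), each increment of the Doob martingale of $F$ has conditional range at most $14\tau$, and hence variance at most $49\tau^2$. This proves \eqref{eq:learned}. The statement about restarts follows from Lemma~\ref{lem:vwb} with $L=N=\lceil\sqrt{\tau/\epsilon}\,\rceil$.
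\end{proof}

\begin{remark}
The term $N\epsilon$ cannot be removed, by the usual compounding example \cite{rossbagnell}. Add to the alphabet a token that the source never emits. Let $q$ emit it with probability $1-e^{-\epsilon}$ on admissible contexts, follow $P_1(\cdot|\omega)$ otherwise, and repeat the new token forever once it has appeared. The generalization error is $\epsilon$, but token $t$ is wrong with probability $1-e^{-\epsilon t}$. Learning error can therefore accumulate with the horizon, while Proposition~\ref{prop:upper} shows that the error from truncating the context does not.
\end{remark}

\section{Summary}\label{sec:summary}

We have determined, up to logarithmic factors in the window length, the worst-case accuracy with which the optimal sliding-window predictor generates a mixing hidden Markov source. The error is of order $\tau\log S/k$, which is the mixing time multiplied by the worst-case excess log-loss. The upper bound covers the statistics at all lags, and the lower bound is already visible in a single two-point statistic. The factor $\log S$ is caused by evicting tokens one at a time.

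Some questions are left open. The two sides of \eqref{eq:main} differ by a factor $\log^3k$. The lower bound uses a large alphabet and a hidden counter, so it is the observed process, and not the hidden chain, that mixes in time $\tau$. The joint dependence on $\tau$ and $S$ may be better for a fixed alphabet, for very few states, or for a rapidly mixing hidden chain. Finally, it would be useful to find a checkable condition on a learned predictor under which the restarts in Proposition~\ref{prop:learned} are unnecessary.

\appendix

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

Let $g=\lceil\tau(1+2\log k)\rceil$. Then
\begin{equation}\label{eq:g}
\tau\le g\le2\tau\log(ek),\qquad 4Le^{1-g/\tau}\le2/k .
\end{equation}
By duality, there is a function $F$ of $X_{(-k,L]}$, which is $1$-Lipschitz in $X_{(0,L]}$ for each fixed prompt, such that the quantity in the lemma equals
\[
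\E_QF-\E_Q\sum_zP_L(z)F\big(X_{(-k,0]}z\big).
\]
For $0\le t\le s\le L$, define
\[
V_t^s=\sum_{z\in\Al^{L-t}}P\big(z\,\big|\,X_{(s-k,t]}\big)\,F\big(X_{(-k,t]}z\big).
\]
This is the expected value of $F$ if, from time $t$ on, the left end of the context is frozen at $s-k$. In particular, $V_L^L=F$. For $u<v$, set
\[
\mathcal E(u,v)=\E_Q\big[V_v^v-V_u^v\big].
\]
By Lemma~\ref{lem:mix}(i), $V_0^L$ is within $6\tau$ of $\sum_zP_L(z)F(X_{(-k,0]}z)$. The quantity in the lemma is therefore at most $6\tau+\mathcal E(0,L)$. We will bound $\mathcal E$ on unit intervals and show that it is nearly additive.

\paragraph{Unit intervals.} Write $X_{(u-k,u]}=ZM$, where $Z$ is a single token. Regard $V_{u+1}^{u+1}$ as a function $G(y)$ of $y=X_{u+1}$, with the earlier tokens fixed. Then $V_u^{u+1}=\sum_yP(y|M)G(y)$, and \eqref{eq:Q} gives
\[
\mathcal E(u,u+1)=\E_Q\sum_y\big[P(y|ZM)-P(y|M)\big]G(y).
\]
By Lemma~\ref{lem:mix}(iii), $G$ is within $6\tau+1\le7g$ of a constant. Since $ZM$ has law $P_k$, Lemma~\ref{lem:product} yields
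\begin{equation}\label{eq:leaf}
|\mathcal E(u,u+1)|\le28\,g\Lambda/k .
\end{equation}

\paragraph{Failure of additivity.} Let $0\le u<v<w\le L$ with $v-u=w-v=r$, so that $r\le k/4$. For $t\in\{u,v\}$, let $D_t=V_t^w-V_t^v$. Directly from the definition,
\begin{equation}\label{eq:defect}
\mathcal E(u,w)-\mathcal E(u,v)-\mathcal E(v,w)=\E_QD_v-\E_QD_u .
\end{equation}
Split the window at time $v$ into
\[
Z=X_{(v-k,w-k]},\qquad M=X_{(w-k,u]},\qquad Y=X_{(u,v]},
\]
of lengths $r$, $k-2r$ and $r$. The contexts used by $V_v^v$, $V_v^w$, $V_u^v$ and $V_u^w$ are $ZMY$, $MY$, $ZM$ and $M$, respectively.

We now regard $Q$ as a law on $X_{(-k,v]}$. Let $Q'$ be the law obtained by drawing $X_{(-k,u]}$ from $Q$ and then $Y$ from $P_r(\cdot|ZM)$. The word $ZMY$ has law $P_k$ under both $Q$ and $Q'$. We write \eqref{eq:defect} as $T_1+T_2$, where
\[
T_1=\E_QD_v-\E_{Q'}D_v,\qquad T_2=\E_{Q'}D_v-\E_QD_u .
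\]

To bound $T_1$, let $\Delta=\|P_{L-v}(\cdot|ZMY)-P_{L-v}(\cdot|MY)\|$, which is a function of $ZMY$ alone. Lemma~\ref{lem:mix}(ii) and \eqref{eq:g} give $|D_v|\le g\Delta+2/k$. By the Cauchy--Schwarz inequality,
\[
|T_1|\le g\sum\Delta\,\big|\sqrt Q-\sqrt{Q'}\big|\big(\sqrt Q+\sqrt{Q'}\big)+\frac4k\le2g\,h(Q,Q')\big(\E_P\Delta^2\big)^{1/2}+\frac4k .
\]
By \eqref{eq:pinsker} and the reversed bound in Lemma~\ref{lem:info},
\[
\E_P\Delta^2\le2I\big(Z;X_{(v,L]}\,\big|\,MY\big)\le\frac{2r\Lambda}{k-r+1}.
\]
Next, by \eqref{eq:pinsker} and the chain rule,
\[
h^2(Q,Q')\le\KL(Q\|Q')=\sum_{t=u}^{v-1}\E_Q\log\frac{P(X_{t+1}|X_{(t-k,t]})}{P(X_{t+1}|X_{(v-k,t]})}.
\]
Each summand involves only $k+1$ consecutive tokens. It therefore equals $I(X_{(t-k,v-k]};X_{t+1}|X_{(v-k,t]})$, computed under $P$. The conditioning word has length at least $k-r$, so Lemma~\ref{lem:info} bounds the sum by $r\Lambda/(k-r+1)$. Since $k-r\ge3k/4$, we conclude that
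\begin{equation}\label{eq:T1}
|T_1|\le\frac{2\sqrt2\,g\,r\Lambda}{k-r+1}+\frac4k\le\frac{4g\,r\Lambda}{k}+\frac4k .
\end{equation}

To bound $T_2$, regard $V_v^w$ as a function $G(y)$ of $y=Y$, with $X_{(-k,u]}$ fixed. The tower property under $P$ gives $\E_{Q'}V_v^v=\E_QV_u^v$ and $V_u^w=\sum_yP(y|M)G(y)$. Hence
\[
T_2=\E_Q\sum_y\big[P(y|ZM)-P(y|M)\big]G(y).
\]
By Lemma~\ref{lem:mix}(iii), $G$ is within $6\tau$ of a $1$-Lipschitz function. We apply Lemma~\ref{lem:mix}(ii) to that function, and then Lemma~\ref{lem:product} with $m=k-2r\ge k/2$, to get
\begin{equation}\label{eq:T2}
|T_2|\le(g+6\tau)\,\E_P\big\|P_r(\cdot|ZM)-P_r(\cdot|M)\big\|+\frac2k\le\frac{56g\,r\Lambda}{k}+\frac2k .
\end{equation}
By \eqref{eq:T1} and \eqref{eq:T2}, the quantity \eqref{eq:defect} is at most $60g\,r\Lambda/k+6/k$ in absolute value.

\paragraph{Summation over scales.} Bisect $(0,L]$ repeatedly until unit intervals are reached. Then $\mathcal E(0,L)$ is the sum of $L$ unit terms and $L-1$ terms of the form \eqref{eq:defect}. There are $\log_2L$ values of $r$, and $L/(2r)$ terms for each value. Together with \eqref{eq:leaf}, this gives
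\[
\mathcal E(0,L)\le(30\log_2L+28)\frac{gL\Lambda}{k}+\frac{6L}{k}\le30\log_2k\,\frac{gL\Lambda}{k}+3 .
\]
By \eqref{eq:g}, $30g\log_2k\le87\tau\log^2(ek)$. Adding $6\tau$ and using $3\le3\tau$ proves the lemma. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let $K_0\ge16$ be an absolute constant, to be fixed at the end, and set
\[
m=\min\big\{\lfloor\tau/7\rfloor,\lfloor k/K_0\rfloor\big\},\quad
J=\min\Big\{\Big\lfloor\frac{\log S}{15\log k}\Big\rfloor,\Big\lfloor\frac km\Big\rfloor\Big\},\quad n=k+3m,\quad q=k^3 .
\]
Then $m,J\ge1$, and $\alpha:=Jm/k$ is at most $1$. Considering which term attains each minimum, we find
\begin{equation}\label{eq:alpha}
\alpha\ge\min\Big\{\frac1{2K_0},\ \frac{\tau\log S}{420\,k\log k}\Big\}.
\end{equation}

\paragraph{The source.} Let $C_t$ be independent Bernoulli variables of mean $1/(2m)$. We call $t$ a \emph{cut} if $C_t=1$. The source consists of $J$ \emph{lanes}, which share the cuts and are otherwise independent. We describe one lane.

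Let $U_t$ be independent Bernoulli variables of mean $1/(n+1)$. A time $s$ is \emph{active} if $U_s=1$ and $U_{s-1}=\dots=U_{s-n}=0$. Active times are more than $n$ apart, and a given time is active with probability $p\ge1/(e(n+1))\ge1/(6k)$. Each time $s$ also has an independent fair \emph{type} $\Theta_s$, either backward or forward. Define
\[
I_s=(s+3m,\ s+k-m],\qquad R_s=(s+k-m,\ s+n].
\]
Start with independent uniform variables $a_t,f_t,y_t\in\mathbb Z_q$. The \emph{label} $B_t$ is the final value of $a$ at the last cut at or before $t$. For each active $s$, we make the following changes.
\begin{enumerate}[i.]
\item The last $f_t$ in $I_s$ is overwritten so that $\sum_{I_s}f=0$.
\item If $s$ is backward, the last $y_t$ in $I_s$ is overwritten so that $\sum_{I_s}y=B_s$.
\item If $s$ is forward and $R_s$ contains a cut, then $a_t$ at the first such cut is overwritten by $\sum_{I_s}y$.
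\end{enumerate}
The token is $X_t=\big(C_t,(B^j_t,f^j_t,y^j_t)_{j\le J}\big)$. These rules are causal, so $C_t$ is independent of the earlier tokens.

In rule (iii), the variables $(y_{I_s},a_t)$ are uniform subject to one linear equation, and can equally be drawn with $a_t$ first. Different active times involve disjoint groups of such variables. We thus have a second description of the same law:
\begin{quote}
$(*)$\quad The $a_t$ are independent, uniform, and independent of $(C,U,\Theta)$. Given $\Omega=(C,U,\Theta,a)$, the variables $(f,y)$ are uniform subject to the equations in (i)--(iii).
\end{quote}
In this description, an equation on $I_s$ does not affect the law of any set of coordinates that omits a time of $I_s$.

\paragraph{Verification of the assumptions.} To continue from time $t$, a lane needs the number of trailing zeros of $U$ and the age of the last active time $s$, both capped at $n+1$. It also needs the type of $s$, whether rule (iii) has been used, the labels $B_t$ and $B_s$, and two partial sums. This takes at most $4(n+2)^2q^4\le k^{15}$ values. The next state and token are functions of the current state and fresh independent variables. Since $k^{15J}\le S$, Assumption~\ref{assu:hmm} holds.

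Let $g>7m$ and use $(*)$. Given $\Omega$ in all lanes, the past $X_{(-\infty,0]}$ and the future $X_{(g,\infty)}$ are independent. Only active times $s\le m-k$ constrain the past, so its conditional law depends only on
\[
\Omega^-=\big((C_t,a_t)_{t\le4m},\ (U_t,\Theta_t)_{t\le m-k}\big).
\]
Only active times $s\ge g-3m$ constrain the future. Its conditional law therefore depends only on the label vector $B_{g-3m}$, on $(C_t,a_t)_{t>g-3m}$, and on $(U_t,\Theta_t)_{t\ge g-k-6m}$. The last two families are independent of $(\Omega^-,B_{g-3m})$. Given $\Omega^-$ and the cuts, the vector $B_{g-3m}$ has its stationary uniform law unless $(4m,g-3m]$ contains no cut. Hence the left-hand side in Assumption~\ref{assu:mix} is at most
\[
\big(1-\tfrac1{2m}\big)^{g-7m}\le e^{1-g/(7m)}\le e^{1-g/\tau}.
\]
For $g\le7m$ the required inequality is trivial. Thus Assumption~\ref{assu:mix} holds.

\paragraph{An event in the first window.} A given interval of length $m$ is free of cuts with probability between $1/2$ and $e^{-1/2}$. Let $E$ be the event that both of the following hold:
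\begin{itemize}
\item there is a cut in $(m,2m]$, and none in $(0,m]\cup(2m,3m]\cup(k-m,k]$;
\item for some lane $j$ and some $s\in\{1,\dots,m\}$, we have $\sum_{I_s}f^j=0$ and $\sum_{I_s}y^j=B^j_0\ne B^j_{3m}$.
\end{itemize}
This event depends only on $X_0,\dots,X_k$, so $Q(E)=P(E)$. The first condition has probability at least $1/21$. Given any such cuts, the lanes are independent. A lane satisfies the second condition if it has a backward active time in $\{1,\dots,m\}$ and $B_0\ne B_{3m}$. By $(*)$, this has probability $\frac12mp(1-1/q)\ge m/(24k)$. Therefore
\[
Q(E)\ge\frac1{21}\Big(1-\Big(1-\frac m{24k}\Big)^J\Big)\ge\frac{\alpha}{1008}.
\]
For $t\in(k+2m,n]$, let $E_t$ be the event that $E$ holds and the first cut after time $k$ is at $t$. Under $Q$, each new cut indicator has mean $1/(2m)$ given the past, since this holds under $P$ for every admissible context. Hence
\begin{equation}\label{eq:Et}
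\sum_tQ(E_t)\ge\tfrac14\big(1-e^{-1/2}\big)Q(E)\ge c_1\alpha
\end{equation}
for an absolute constant $c_1>0$ that does not depend on $K_0$.

\paragraph{Ambiguous contexts.} Call a word of length $k$ \emph{ambiguous} if, in some lane, $f$ sums to zero on two different subintervals of length $k-4m$. There are at most $10m^2$ pairs of such subintervals. Given $U$, at least one interval of each pair does not belong to an active time, and the sum of $f$ over it is uniform. Thus a context is ambiguous with probability at most $10Jm^2/q$, under $P$ and hence under $Q$. Summing over the $m$ values of $t$,
\begin{equation}\label{eq:amb}
\sum_tQ\big(X_{[t-k,t-1]}\text{ is ambiguous}\big)\le\frac{10Jm^3}{k^3}\le\frac{10\alpha}{K_0^2}.
\end{equation}

\paragraph{The prediction at the cut.} Fix $t\in(k+2m,n]$ and a history in $E_t$ whose context $\omega=X_{[t-k,t-1]}$ is not ambiguous. Let $j$ and $s$ be as in the definition of $E$, and let $b=\sum_{I_s}y^j=B_0^j$. Since $2m<t-k\le3m$, the window contains $I_s$ but not $s$, and its first label is $B^j_{t-k}=B^j_{3m}\ne b$. Also, $t$ is the first cut in $R_s$. We claim that
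\begin{equation}\label{eq:copy}
P\big(B^j_t=b\ \big|\ X_{[t-k,t-1]}=\omega,\ C_t=1\big)\ge1/3 .
\end{equation}

To prove this, condition in addition on the whole cut sequence and on all other lanes. These are independent of $(U,\Theta)$ in lane $j$. Let $\lambda$ be $q^{-2k}$ times the conditional probability of the labels shown by lane $j$ in $\omega$. By $(*)$, the likelihood of lane $j$ of $\omega$, given its $(U,\Theta)$, is as follows.
\begin{itemize}
\item If no active time $s'$ has $I_{s'}$ inside the window, it is $\lambda$.
\item If some active $s'\ne s$ has $I_{s'}$ inside the window, it is $0$, since $\omega$ is not ambiguous.
\item If $s$ is active and forward, it is $q^2\lambda\Pr(a_t=b)=q\lambda$, since $a_t$ is independent of the labels in the window.
\item If $s$ is active and backward, it is $q^2\lambda$ times the conditional probability that $B^j_s=b$ given the labels in the window. If there is a cut in $(s,t-k]$, this probability is $1/q$. Otherwise $B_s^j=B^j_{t-k}\ne b$, and it is $0$. The likelihood is thus at most $q\lambda$.
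\end{itemize}
By Bayes' rule, $s$ is active and forward with posterior probability at least $(pq/2)/(pq+1)\ge1/3$. On that event $B_t^j=b$ by rule (iii). Averaging over the additional conditioning proves \eqref{eq:copy}.

\paragraph{Conclusion.} Let $\mathcal D$ be the set of pairs of tokens whose labels agree in at least one lane. The generator draws $X_t$ from $P_1(\cdot|\omega)$, so \eqref{eq:copy} applies to it. After time $t$, there is no further cut up to time $n$ with probability at least $1/2$. The events $E_t$ are disjoint, and \eqref{eq:Et}--\eqref{eq:copy} give
\[
Q\big((X_0,X_n)\in\mathcal D\big)\ge\frac16\Big(c_1-\frac{10}{K_0^2}\Big)\alpha .
\]
Under $P$, description $(*)$ shows that the label vectors $B_0$ and $B_n$ are independent and uniform whenever there is a cut in $(0,n]$. Therefore
\[
P\big((X_0,X_n)\in\mathcal D\big)\le\frac Jq+e^{-k/(2m)}\le\frac{J}{k^3}+\frac{8m^2}{k^2}\le\Big(\frac1{K_0^2}+\frac8{K_0}\Big)\alpha .
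\]
For $K_0$ large enough, the difference of the two probabilities is at least $c_1\alpha/12$. The proposition follows from \eqref{eq:alpha} and from \eqref{eq:ppoint} applied to the two times $0$ and $n$. \qed

\end{document}
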